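# Clustering a Network without a Model and without Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for community detection, and for tuning its hyperparameters, usually rest on a model for the whole network. We show that neither the model nor the hyperparameters are needed. Consider a network on $n$ nodes with independent edges and an arbitrary matrix of edge probabilities. Call a set of nodes weakly assortative if each member is more likely to link to any other member than to any nonmember. We give a polynomial time algorithm whose only input is the network and whose output is a hierarchy. With high probability, the hierarchy contains, without error, every weakly assortative set whose size $s$, gap $\gamma$ and largest edge probability $\rho$ satisfy $s\gamma^2/\rho\ge K\max\{n/s,\log n\}$, where $K$ is a universal constant. Nothing is assumed about the edge probabilities outside the set. Up to the constant, this is the best known condition for finding one dense subgraph planted in an Erdős–Rényi graph with known parameters. The main tool is a sequential, pessimistic version of the trace criterion, which satisfies an oracle inequality on every subset of nodes at once. As a consequence, we obtain exact recovery and consistent model selection, without tuning, in weakly assortative blockmodels with up to order $\sqrt{n\rho}$ communities.

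## 1 Introduction

Most clustering algorithms need to be told something about the answer, such as the number of clusters, their sizes, or a threshold separating strong links from weak ones. Good values of these hyperparameters depend on the unknown distribution of the data, and there are no labels against which to check them.

Fan, Yue, Sarkar and Wang (2019) proposed to choose them by maximizing the inner product between a similarity matrix and the normalized clustering matrix. They called this method MATR, and its cross-validated version MATR-CV. Their central assumption is *weak assortativity*: every cluster is more tightly connected internally than it is to the rest. Their guarantees need more than this, however:

- All nodes must belong to such clusters.
- The population similarity must be constant inside each cluster.
- One of the candidate hyperparameters must already give a good clustering.

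In addition, with $r$ balanced communities and average degree of order $n\rho$, their model selection result needs $n\rho\gg r^{4.5}\sqrt{\log n}$.

This leaves a basic question. Is weak assortativity *by itself* enough to find a community, with nothing to tune and no model for the rest of the network? If so, how much additional signal does this generality cost? We show that it is enough, and that it costs only a constant factor. Our contributions are as follows.

1. We prove a **local oracle inequality** for trace maximization (Theorem 1). A single run of our procedure is nearly optimal on every subset of nodes, with an error governed by the complexity of that subset alone.

2. We obtain **model-free exact recovery**:

   (a) One hierarchy, computed in polynomial time without hyperparameters, contains every weakly assortative set with $s\gamma^2/\rho\ge K\max\{n/s,\log n\}$ (Theorem 4).

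   (b) The term $\log n$ is necessary (Proposition 5). Improving the term $n/s$ by more than a constant factor would refute the planted clique conjecture.

3. We obtain **model selection** in the network setting of Fan et al. (Theorem 6). For balanced communities with gaps of order $\rho$, the number of communities and all memberships are recovered once $n\rho$ exceeds a constant times $\max\{r^2,r\log n\}$.

### 1.1 Related Work

**Blockmodels and their tuning:** In the planted partition model with known parameters, convex relaxations achieve exact recovery under a condition of the same order as ours (Chen and Xu, 2016). Guédon and Vershynin (2016) treat bounded degrees. Weakly assortative blockmodels are studied by Amini and Levina (2018) and by Yan, Sarkar and Cheng (2018). Cross-validation methods include Li, Levina and Zhu (2020) and Wang and Wang (2026). Other methods tolerate small clusters (Ailon, Chen and Xu, 2013) or a limited amount of corruption (Cai and Li, 2015; Liu and Moitra, 2022; Hopkins et al., 2026). The recovery guarantees in this literature restrict the edge probabilities on most of the network.

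**Clusters defined by preferences:** Without noise, our weakly assortative sets are the clusters of Apresjan (1966). Balcan, Blum and Vempala (2008) call this property strict separation, and we follow them in taking a hierarchy as the output. Balakrishnan et al. (2011) allow independent noise when the whole matrix is a balanced hierarchy with a restricted range in each block. Balcan et al. (2013) search for related communities by enumerating small seed sets.

**One community in an arbitrary network:** The closest results concern the semirandom model of Feige and Kilian (2001). Charikar, Steinhardt and Valiant (2017) approximately recover a community with an arbitrary exterior when, in our notation and up to logarithms, $s\gamma^2/\rho\gtrsim(n/s)^2$. For cliques this means $s\gtrsim n^{2/3}$. Buhai, Kothari and Steurer (2023) find cliques of size $n^{1/2+\epsilon}$ in time $n^{O(1/\epsilon)}$. Błasiok et al. (2024) reach $\sqrt n\log^2n$ when the edges leaving the clique are unaltered fair coins.

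The adversary in these papers may look at the random edges, so it is stronger than ours, which only chooses probabilities. For independent edges we reach $s\gamma^2/\rho\gtrsim n/s$, and we allow each node its own unknown threshold. To our knowledge this is new even for a clique of size $O(\sqrt n)$ with an arbitrary exterior and arbitrary outgoing probabilities of at most $1/2$.

**Techniques:** Steinhardt, Valiant and Charikar (2016) estimate the top entries of each row under a global nuclear norm constraint. We replace that constraint with sequential confidence ellipsoids, a device familiar from linear bandits (Abbasi-Yadkori, Pál and Szepesvári, 2011). Our ellipsoids come from the barrier potential of Batson, Spielman and Srivastava (2012), which Srivastava and Vershynin (2013) applied to random vectors. Averaging random batches before robust aggregation appears in Karimireddy, He and Jaggi (2022). Our selection step is a tournament in the style of Devroye and Lugosi (2001).

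Section 2 sets up the problem. Section 3 recovers one community when the hyperparameters are known. Section 4 removes the hyperparameters and treats model selection. Section 5 discusses limitations, and all proofs are in the Appendix.

## 2 Preliminaries and Notations

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf 1_C$ for the indicator vector of $C$, and $\triangle$ for symmetric difference. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\|\cdot\|_*$ is the nuclear norm. Two sets *cross* if they intersect and neither contains the other. A *hierarchy* is a family of sets no two of which cross. The set of soft neighborhoods of size $s$ is
$$W_s=\Big\{w:\ 0\le w_j\le1,\ \textstyle\sum_jw_j=s\Big\},$$
where the index set will be clear from context.

### 2.2 Problem setup and motivation

We observe a symmetric $n\times n$ matrix $A$ with zero diagonal. The entries $A_{ij}$, $i<j$, are independent, take values in $[0,1]$, and have arbitrary unknown means $P_{ij}$. This covers adjacency matrices and bounded noisy similarities.

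**Weak assortativity:** For $C\subset[n]$ with $2\le|C|<n$, let
$$\gamma(C)=\min_{i\in C}\Big(\min_{j\in C\setminus\{i\}}P_{ij}-\max_{k\notin C}P_{ik}\Big),\qquad \rho(C)=\max_{i\in C,\ j\ne i}P_{ij}.$$
The set $C$ is *weakly assortative* if $\gamma(C)>0$. For a partition with constant probabilities inside each cluster, $\min_k\gamma(C_k)$ is the quantity $p_{\rm gap}$ of Fan et al.

Two weakly assortative sets $C,D$ cannot cross. Otherwise $i\in C\cap D$, $j\in C\setminus D$ and $k\in D\setminus C$ would give $P_{ij}>P_{ik}>P_{ij}$. These sets therefore form a hierarchy, and there are fewer than $n$ of them.

**Signal strength:** A weakly assortative set $C$ is *$K$-detectable* if
$$\frac{|C|\,\gamma(C)^2}{\rho(C)}\ \ge\ K\max\Big\{\frac n{|C|},\ \log n\Big\}.\tag{1}$$
This condition involves only the rows of $P$ indexed by $C$.

**Trace criterion:** The usual normalized trace fails in this generality. Take three groups of $g$ nodes. Let $P_{ij}$ be $1$ inside $G_1$ and inside $G_2$, $0.2$ between $G_1$ and $G_2$ and inside $G_3$, and $0.1$ elsewhere. The only partition into two weakly assortative sets is $\{G_1\cup G_2,G_3\}$. Its population trace is about $1.4g$, while that of $\{G_1,G_2\cup G_3\}$ is about $1.7g$.

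The criterion does remain valid one row at a time. If a vector $p$ has $p_j\ge p_k+\gamma$ for all $j\in C$ and $k\notin C$, then
$$\langle p,\mathbf 1_C-w\rangle\ \ge\ \frac\gamma2\|\mathbf 1_C-w\|_1\qquad\text{for all }w\in W_{|C|},\tag{2}$$
because $\sum_{j\in C}(1-w_j)=\sum_{k\notin C}w_k=\frac12\|\mathbf 1_C-w\|_1$.

A single row of $A$ is too noisy to maximize directly, so the rows must share information. The standard analysis of a semidefinite relaxation bounds only the total error over all rows. When the rest of the network is complex, this bound is large, and nothing prevents the error from falling on $C$. We need a way of sharing information that protects each subset of rows separately.

## 3 Recovering a community with known hyperparameters

We begin with a general problem. Noisy vectors $a_t=p_t+e_t$ arrive in sequence, and for each we want a point $w_t$ of a convex set $\mathcal W$ that makes $\langle p_t,w_t\rangle$ large.

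Algorithm 1 uses the earlier vectors to build an ellipsoid for the noise $e_t$, and maximizes against the worst noise in that ellipsoid. It records this worst case as $z_t$. Later ellipsoids are made thin in the directions where the recorded vectors have accumulated.

> **Algorithm 1: PEssimistic TRace maximization (PETR).**
>
> **Input:** $a_1,\dots,a_T\in\mathbb R^d$, a nonempty compact convex set $\mathcal W\subset\mathbb R^d$, a radius $\eta>0$.
>
> Set $\Sigma_0=0$. For $t=1,\dots,T$:
>
> 1. Let $M_t=((d+t)I-\Sigma_{t-1})^{-1}$ and $H_t=M_t+M_t^2/\operatorname{tr}(M_t^2)$.
> 2. Find a saddle point $(w_t,z_t)$ of $\ \max_{w\in\mathcal W}\ \min_{z^\top H_tz\le1}\ \langle a_t-\eta z,w\rangle$.
> 3. Set $\Sigma_t=\Sigma_{t-1}+z_tz_t^\top$.
>
> **Output:** $w_1,\dots,w_T$.

A saddle point exists by the minimax theorem. For the sets $\mathcal W$ used below, Step 2 is a second order cone program. We treat it as solved exactly; a duality gap of $n^{-3}$ would not affect any of the recovery results. Call $t$ *covered* if $e_t^\top H_te_t\le\eta^2$.

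**Theorem 1.** *Algorithm 1 is well defined. For any decomposition $a_t=p_t+e_t$, the following hold.*

*(i) For every set $G$ of covered indices and all $u_t\in\mathcal W$, $t\in G$,*
$$\sum_{t\in G}\langle p_t,u_t-w_t\rangle\ \le\ \eta\sqrt{d+T}\,\|U\|_*-\sum_{t\in G}\langle e_t,u_t\rangle,\tag{3}$$
*where $U$ is the matrix with rows $u_t$, $t\in G$.*

*(ii) Let $\mathcal F$ be a $\sigma$-field that determines $a_1,\dots,a_{t-1}$. If $\mathbb E[e_te_t^\top\mid\mathcal F]\preceq\sigma^2I$, then $t$ is covered with conditional probability at least $1-2\sigma^2/\eta^2$.*

The algorithm does not know $G$, and the vectors outside $G$ may be arbitrary. The last term in (3) involves only the comparators $u_t$, so it is small whenever they are fixed in advance. Thus every group of rows with simple optimal choices, in the sense of a small nuclear norm, does nearly as well as if it knew them. The proof is in Appendix A.1.

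### 3.1 Approximate recovery

Split the nodes into two sets $V_1$ and $V_2$. The rows $(A_{ij})_{j\in V_2}$, $i\in V_1$, are independent, so Theorem 1 applies to them.

**Corollary 2.** *Let $F\subset V_1$ and $C'\subset V_2$ be nonempty. Suppose that every row $i\in F$ of $P$ is bounded by $\rho$ and satisfies $P_{ij}\ge P_{ik}+\gamma$ for all $j\in C'$ and $k\in V_2\setminus C'$, where $\gamma>0$. For $\delta\in(0,1)$, run PETR on the rows $(A_{ij})_{j\in V_2}$, $i\in V_1$, with $\mathcal W=W_{|C'|}$ and $\eta=\sqrt{2\rho/\delta}$. Then*
$$\mathbb E\,\frac1{|F|}\sum_{i\in F}\frac{\|w_i-\mathbf 1_{C'}\|_1}{|C'|}\ \le\ 2\delta+5\sqrt{\frac{n\rho}{\delta\gamma^2|F||C'|}}.$$

**Remark.**

1. Take $F=C\cap V_1$ and $C'=C\cap V_2$ for a random split. A typical member of $C$ then identifies most of $C'$ once $|C|^2\gamma^2/(n\rho)$ is a large constant. This is the Kesten–Stigum scaling, and it holds even at bounded degree.
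2. The sets $F$ and $C'$ need not be related. The corollary therefore also covers disassortative and bipartite structure.

### 3.2 Exact recovery

The usual way to pass from an approximate set $S$ to an exact one is to count the edges from each node into $S$. This fails here. The wrong members of $S$ have arbitrary rows, so a fraction of order $\gamma$ of them can outweigh all the correct members.

Instead we apply PETR again, to averages of random batches of rows from $S$. Each output lies in $[0,1]^n$, which limits the influence of contaminated batches. As $S$ improves, larger batches stay uncontaminated, and their noise shrinks at the rate needed for a contraction.

> **Algorithm 2: Candidates.**
>
> **Input:** $A$, a split $(V_1,V_2)$, hyperparameters $(\nu,s',s)$.
>
> 1. Run PETR on the rows $(A_{ij})_{j\in V_2}$, $i\in V_1$, with $\mathcal W=W_{s'}$ and $\eta=10\sqrt\nu$. Each output $w_i$ gives a seed $\{k\in V_2:w_{ik}>1/2\}$.
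> 2. For each seed $S$ and for $\ell=0,1,\dots,\lfloor\log_{100}s\rfloor$, do the following. Abandon the seed if $S$ is ever empty.
>    - Set $m=s/100^\ell$ and $b=\max\{1,100^{\ell-1}\}$.
>    - For $t=1,\dots,n$, draw $b$ indices independently and uniformly from $S$. Let $a_t\in\mathbb R^n$ be the average of the corresponding rows of $A$.
>    - Run PETR on $a_1,\dots,a_n$ with $\mathcal W=W_s-\mathbf 1_S$ and $\eta=200\sqrt{n\nu m}/s$. Add $\mathbf 1_S$ to the outputs to get $w_1,\dots,w_n\in W_s$.
>    - Replace $S$ by $\{k\in[n]:\frac1n\sum_tw_{tk}>1/2\}$.
>
> **Output:** the list of final sets $S$.

**Theorem 3.** *There are universal constants $c_0\ge1$ and $K_0$ with the following property. Let $C$ be $K_0$-detectable, and assign the nodes to $V_1$ or $V_2$ by independent fair coins. If $s=|C|$, $s'=|C\cap V_2|$ and $c_0\rho(C)\le\nu\le2c_0\rho(C)$, then the output of Algorithm 2 contains $C$ with probability at least $1-n^{-3}$.*

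*Proof sketch.* Step 1 produces a seed close to $C\cap V_2$. Suppose that $|S\triangle C|\le m$ in Step 2. Most batches then lie inside $C$, and their noise has second moment $O(n\nu m/s^2)$ in every direction. The comparator $\mathbf 1_C-\mathbf 1_S$ has norm at most $\sqrt m$. By (2) and (3), the next set has $O(m\sqrt{n\nu}/(\gamma s))$ errors, which is at most $m/100$ under (1). The full proof is in Appendix A.3. ∎

## 4 Recovering all communities with unknown hyperparameters

Different communities need different values of $(\nu,s',s)$, so no single value can be selected. We run all values on a training set of pairs and use the remaining pairs to choose among the resulting sets.

When two candidates cross, at most one is weakly assortative. The nodes in their intersection can decide between them, since they prefer the rest of the true community to the rest of the other candidate. For crossing sets $D,E$, let $Q(D,E)$ be the set of triples
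$$(i,j,k)\in(D\cap E)\times(D\setminus E)\times(E\setminus D)$$
for which $\{i,j\}$ and $\{i,k\}$ are both test pairs. Define
$$T(D,E)=\frac1{\max\{|D\setminus E|,|E\setminus D|\}}\sum_{(i,j,k)\in Q(D,E)}A_{ij}.$$
We say that $D$ *beats* $E$ if $\sqrt{T(D,E)}>\sqrt{T(E,D)}+9\sqrt{\log n}$. We call $D$ *testable* if $|D|\ge2$ and each node of $D$ belongs to at most $|D|/8$ training pairs inside $D$.

> **Algorithm 3: PETR-CV.**
>
> **Input:** $A$.
>
> 1. Independently make each pair of nodes a training pair with probability $1/10$, and a test pair otherwise. Let $A^{\rm tr}$ be $A$ with the test entries set to zero. Draw $(V_1,V_2)$ by fair coins.
> 2. Run Algorithm 2 on $A^{\rm tr}$ for every power of two $\nu\in[1/n,n]$, every $1\le s'\le|V_2|$ and every $2\le s<n$. Let $\mathcal L$ be the family of testable sets produced.
> 3. Discard each set of $\mathcal L$ that is beaten by a set of $\mathcal L$ crossing it.
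> 4. Go through the remaining sets in order of decreasing size. Keep each one that crosses no set already kept.
>
> **Output:** the hierarchy $\mathcal T$ consisting of the kept sets and all singletons.

The following is our main result.

**Theorem 4.** *There is a universal constant $K$ such that, for every $n$ and every $P$, with probability at least $1-1/n$ the hierarchy $\mathcal T$ contains every $K$-detectable set. Algorithm 3 runs in time polynomial in $n$.*

The proof is in Appendix B.1.

**Remark.**

1. The communities may be nested, may have very different sizes and densities, and may cover only a small part of the network. The matrix $P$ may have full rank.
2. The hierarchy may also contain sets that are not weakly assortative. This cannot be avoided, since changing a single entry of $P$ can destroy weak assortativity without being reliably detectable.

### 4.1 Optimality

Both terms in (1) already appear for one dense subgraph in a homogeneous background. The logarithmic term is forced by a standard argument (see Chen and Xu, 2016), which we adapt to hierarchies.

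**Proposition 5.** *Let $2\le s\le n/2$ and $0<2\gamma\le\rho\le1/2$. For every procedure that outputs a hierarchy, there are a random graph with independent edges and a set $C$ with $|C|=s$, $\gamma(C)=\gamma$ and $\rho(C)=\rho$, such that the hierarchy contains $C$ with probability at most*
$$\frac{4s\gamma^2/\rho+\log2}{\log(n/2)}.$$

The evidence for the term $n/s$ is computational. For a clique planted in $G(n,1/2)$ with $n$ large, condition (1) reads $s\ge2\sqrt{Kn}$. A hierarchy has fewer than $2n$ sets, each of which can be checked for being a clique. Replacing $n/s$ by $o(n/s)$ would therefore find planted cliques of size $o(\sqrt n)$ in polynomial time. Schramm and Wein (2022) give low-degree evidence for the corresponding barrier for planted dense subgraphs.

### 4.2 Model selection

In general the number of communities is not well defined, since nested partitions can both be weakly assortative. It is well defined in the setting of Fan et al., where the probabilities are constant inside each community and otherwise restricted only by weak assortativity. There a held-out trace criterion finds the correct level of $\mathcal T$.

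For a testable set $D$, let
$$f(D)=\sum_{i\in D}\operatorname{average}\{A_{ij}:\ j\in D,\ \{i,j\}\text{ is a test pair}\},$$
and let $f=0$ on singletons. Let $\hat\Pi$ maximize
$$\sum_{D\in\Pi}\big(f(D)-28\sqrt{\log n}\big)\tag{4}$$
over the partitions $\Pi$ of $[n]$ into sets of $\mathcal T$. It can be computed by dynamic programming from the leaves upward.

**Theorem 6.** *Let $C_1,\dots,C_r$, $r\ge2$, be a partition of $[n]$ into $K$-detectable sets, where $K$ is a sufficiently large universal constant. Suppose $P_{ij}=\alpha_k$ for all distinct $i,j\in C_k$. Then $\hat\Pi=\{C_1,\dots,C_r\}$ with probability at least $1-2/n$. In particular, $|\hat\Pi|=r$.*

**Remark.**

1. Suppose the sizes are of order $n/r$, and the probabilities $\alpha_k$ and the gaps are of order $\rho$. The condition then becomes $n\rho\gtrsim\max\{r^2,r\log n\}$. The guarantee for MATR-CV requires $n\gg r^5$ and $n\rho\gg r^{4.5}\sqrt{\log n}$.
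2. The theorem does not assume that some hyperparameter gives a good clustering. Theorem 3 proves that the required candidates exist.

## 5 Discussion

Up to a constant factor in signal strength, a weakly assortative community in an arbitrary network can be recovered under the same condition as a dense subgraph planted in a known homogeneous background. This is possible because the ellipsoid used for a node is built without that node's noise. Other nodes can change the shape of the ellipsoid, but they cannot make it invalid.

The results have three limitations. First, the constants and the polynomial running time are large. We have not optimized them, and we report no experiments. Second, independence of the entries is used in an essential way. Theorem 4 does not cover an adversary who sees the edges, or kernel matrices built from i.i.d. points. Third, when the signal is below the logarithmic term in (1), we prove only the approximate guarantee of Corollary 2. It remains open to obtain a hierarchy with optimal error rates in that regime.

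---

# Appendix

Appendix A contains the proofs for Section 3, and Appendix B those for Section 4.

## A Proofs of results in Section 3

### A.1 Proof of Theorem 1

We first show by induction that
$$\Sigma_t\prec(d+t)I\qquad\text{and}\qquad\operatorname{tr}\big[((d+t)I-\Sigma_t)^{-1}\big]\le1.\tag{5}$$
This is the upper barrier step of Batson, Spielman and Srivastava (2012).

The claim holds for $t=0$. Assume it for $t-1$, and write $M=M_t$ and $L=((d+t-1)I-\Sigma_{t-1})^{-1}$. These positive definite matrices commute, and $L-M=LM\succeq M^2$. Hence
$$\operatorname{tr}M+\operatorname{tr}M^2\le\operatorname{tr}L\le1.$$
In particular, $H_t\succ0$ and $\operatorname{tr}H_t\le2$.

If $z_t=0$, then (5) follows at once. Otherwise the constraint $z_t^\top H_tz_t\le1$ gives
$$1-z_t^\top Mz_t\ \ge\ z_t^\top M^2z_t/\operatorname{tr}M^2\ >\ 0.$$
Thus $(d+t)I-\Sigma_t=M^{-1}-z_tz_t^\top$ is positive definite. By the Sherman–Morrison formula, its inverse has trace
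$$\operatorname{tr}M+\frac{z_t^\top M^2z_t}{1-z_t^\top Mz_t}\le\operatorname{tr}M+\operatorname{tr}M^2\le1.$$
This proves (5).

(i) Let $t$ be covered. Then $e_t/\eta$ is feasible for the inner minimization. The two saddle point inequalities give
$$\langle p_t,w_t\rangle=\langle a_t-e_t,w_t\rangle\ \ge\ \langle a_t-\eta z_t,w_t\rangle\ \ge\ \langle a_t-\eta z_t,u_t\rangle.$$
Therefore $\langle p_t,u_t-w_t\rangle\le\eta\langle z_t,u_t\rangle-\langle e_t,u_t\rangle$.

Let $Z$ be the matrix with rows $z_t$, $t\in G$. By (5), $Z^\top Z\preceq\Sigma_T\prec(d+T)I$. Hence
$$\sum_{t\in G}\langle z_t,u_t\rangle\le\|Z\|\,\|U\|_*\le\sqrt{d+T}\,\|U\|_*.$$
Summing over $G$ proves (3).

(ii) The matrix $H_t$ is determined by $\mathcal F$, so $\mathbb E[e_t^\top H_te_t\mid\mathcal F]\le\sigma^2\operatorname{tr}H_t\le2\sigma^2$. The claim follows from Markov's inequality. ∎

### A.2 Proof of Corollary 2

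Take $p_i=(P_{ij})_{j\in V_2}$, and note that $d+T=n$. A variable in $[0,1]$ has variance at most its mean, so $\mathbb Ee_ie_i^\top\preceq\rho I$ for $i\in F$. By Theorem 1(ii), each $i\in F$ is uncovered with probability at most $\delta$. The relative error is always at most $2$, so the uncovered rows contribute at most $2\delta$.

For the set $G$ of covered rows in $F$, use (2) and (3) with $u_i=\mathbf 1_{C'}$:
$$\frac\gamma2\sum_{i\in G}\|w_i-\mathbf 1_{C'}\|_1\le\eta\sqrt{n|F||C'|}+\sum_{i\in F}|\langle e_i,\mathbf 1_{C'}\rangle|.$$
The last sum has expectation at most $|F|\sqrt{\rho|C'|}\le\sqrt{n\rho|F||C'|}$. The result follows because $2(\sqrt{2/\delta}+1)\le5/\sqrt\delta$. ∎

### A.3 Proof of Theorem 3

Write $\gamma=\gamma(C)$ and $\rho=\rho(C)$. Since $\gamma\le\rho\le1$, condition (1) implies
$$n\ge s\ge s\rho\ge s\gamma\ge s\gamma^2/\rho\ge K_0\max\{1,\log n\}.\tag{6}$$
It also gives $n\nu\le2c_0\gamma^2s^2/K_0$. Once $c_0$ is fixed, we take $K_0$ large enough that
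$$\sqrt{n\nu}\le10^{-6}\gamma s.\tag{7}$$

We will twice use the following consequence of Hoeffding's inequality and stochastic domination. If each of $N$ successive events has conditional probability at least $q$ given the past, then at least $(q-\epsilon)N$ of them occur, except with probability at most $e^{-2\epsilon^2N}$.

**Step 1: the noise in the rows of $C$.** For $i\in C$, define $P_{ii}=\min_{j\in C\setminus\{i\}}P_{ij}$. Then $P_{ij}\ge P_{ik}+\gamma$ for all $i,j\in C$ and $k\notin C$. Let $R$ be the $s\times n$ matrix with rows $R_i=A_i-P_i$, $i\in C$, and let $\bar R=\frac1s\sum_{i\in C}R_i$. We claim that, with probability at least $1-2n^{-4}$,
$$\|R\|^2\le c_0n\rho\le n\nu\qquad\text{and}\qquad\|\bar R\|_\infty\le\gamma/4.\tag{8}$$

For the first bound we use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ in absolute value. Let $v=\max_i\sum_j\mathbb EX_{ij}^2$. Then, for a universal constant $c$,
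$$\mathbb P(\|X\|\ge5\sqrt v+x)\le ne^{-x^2/c}.$$

Take $X_{ij}=A_{ij}-P_{ij}$ for distinct $i,j$ with at least one in $C$, and $X_{ij}=0$ otherwise. Then $v\le n\rho$ and $\|R\|\le\|X\|+\rho$. Since $n\rho\ge\max\{1,\log n\}$, the first bound in (8) fails with probability at most $n^{-4}$ for a universal $c_0\ge1$.

For the second bound, $s\bar R_k$ is a sum of independent centered variables with total variance at most $s\rho$, plus a diagonal term of size at most $\rho\le\gamma s/8$. By Bernstein's inequality, the sum exceeds $\gamma s/8$ in absolute value with probability at most $2\exp(-c's\gamma^2/\rho)$, where $c'>0$ is universal. A union bound over $k$ and (6) complete the proof of (8).

**Step 2: a good seed.** Except with probability $2e^{-s/18}$, both $C\cap V_1$ and $C'=C\cap V_2$ have size at least $s/3$. Condition on such a split, and take $p_i=(P_{ij})_{j\in V_2}$.

Let $G$ be the set of $i\in C\cap V_1$ that are covered and satisfy $|\langle e_i,\mathbf 1_{C'}\rangle|\le\eta\sqrt{s'}$. The rows are independent, and $\mathbb Ee_ie_i^\top\preceq\nu I=(\eta^2/100)I$ for $i\in C\cap V_1$. By Theorem 1(ii) and Chebyshev's inequality, each such $i$ lies in $G$ with conditional probability at least $0.97$ given the earlier rows. Hence $|G|\ge s/6$, except with probability $e^{-s/7}$.

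By (2) and (3),
$$\frac\gamma2\sum_{i\in G}\|w_i-\mathbf 1_{C'}\|_1\le\eta\sqrt{n|G|s'}+|G|\eta\sqrt{s'}\le2\eta\sqrt{n|G|s}.$$
So some $i\in G$ satisfies
$$\|w_i-\mathbf 1_{C'}\|_1\le\frac{4\eta\sqrt{6n}}\gamma\le\frac{100\sqrt{n\nu}}\gamma\le10^{-4}s,$$
where the last step uses (7). Thresholding at $1/2$ at most doubles this error. The corresponding seed $S$ therefore has
$$|S\setminus C|\le s/100,\qquad|S\cap C|\ge s/4,\qquad|S\triangle C|\le s.\tag{9}$$

**Step 3: contraction.** Condition on $A$ satisfying (8), on the split, and on all earlier rounds. Only the batches of the current round remain random. Suppose that at the start of the round
$$|S\triangle C|\le m,\qquad|S\cap C|\ge s/4,\qquad b\,|S\setminus C|\le s/100.\tag{10}$$
We show that the new set differs from $C$ in at most $m/100$ nodes, except with probability $e^{-n/20}$. Note that $1/b\le100m/s$ in every round.

Call a batch *pure* if all its indices $i_1,\dots,i_b$ lie in $C$. By (10), a batch is impure with probability at most $b|S\setminus C|/|S|\le0.04$. For a pure batch, write $a_t=p_t+e_t$ with
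$$p_t=\frac1b\sum_{h=1}^bP_{i_h}+\bar R,\qquad e_t=\frac1b\sum_{h=1}^bR_{i_h}-\bar R.$$
For an impure batch the decomposition is irrelevant. By (8), every pure batch has $p_{tj}\ge p_{tk}+\gamma/2$ for all $j\in C$ and $k\notin C$.

Given purity, the indices are independent and uniform on $S'=S\cap C$. The conditional covariance of $e_t$ is therefore at most
$$\frac{R^\top R}{b|S'|}\ \preceq\ \frac{400\,n\nu m}{s^2}I.$$
Its conditional mean is $R^\top y$, where $y=\mathbf 1_{S'}/|S'|-\mathbf 1_C/s\in\mathbb R^C$. We have
$$\|y\|^2=\frac1{|S'|}-\frac1s=\frac{s-|S'|}{s|S'|}\le\frac{4m}{s^2}.$$
Consequently $\mathbb E[e_te_t^\top\mid\text{pure}]\preceq\sigma^2I$, with $\sigma^2=404\,n\nu m/s^2=0.0101\,\eta^2$.

Let $u=\mathbf 1_C-\mathbf 1_S$. It belongs to $W_s-\mathbf 1_S$ and has $\|u\|\le\sqrt m$. Let $G$ be the set of batches that are pure, are covered, and satisfy $|\langle e_t,u\rangle|\le\eta\sqrt m$. Each batch is independent of the earlier ones. By Theorem 1(ii) and Markov's inequality, it lies in $G$ with conditional probability at least $1-0.04-3(0.0101)\ge0.92$. Hence $|G|\ge3n/4$, except with probability $e^{-n/20}$.

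Apply (3) with $u_t=u$ and $d=T=n$, and apply (2) with gap $\gamma/2$. This gives
$$\frac\gamma4\sum_{t\in G}\|w_t-\mathbf 1_C\|_1\le\eta\sqrt{2n}\sqrt{nm}+n\eta\sqrt m\le2.5\,n\eta\sqrt m.$$

If the new set misclassifies node $k$, then $\sum_{t=1}^n|w_{tk}-\mathbf 1_C(k)|\ge n/2$. The batches outside $G$ contribute at most $n/4$ to this sum, so those in $G$ contribute at least $n/4$. By (7), the number of misclassified nodes is at most
$$\frac4n\sum_{t\in G}\|w_t-\mathbf 1_C\|_1\le\frac{40\eta\sqrt m}\gamma=\frac{8000\sqrt{n\nu}}{\gamma s}\,m\le\frac m{100}.$$

**Step 4: conclusion.** For $\ell=0$, condition (10) is exactly (9). For $\ell\ge1$ we have $m\le s/100$ and $bm=s/100$, so the first inequality in (10) implies the other two. By induction, the final set has at most $s/100^{\lfloor\log_{100}s\rfloor+1}<1$ errors, and so it equals $C$.

The total failure probability is at most
$$2n^{-4}+2e^{-s/18}+e^{-s/7}+(1+\log n)e^{-n/20}.$$
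By (6), this is at most $n^{-3}$ when $K_0$ is large. ∎

## B Proofs of results in Section 4

We first record a property of testable sets. Split a testable set into two parts of sizes $x$ and $y$. Counting from the smaller part, the number of training pairs between the parts is at most
$$\min\{x,y\}\,\frac{x+y}8\le\frac{xy}4.\tag{11}$$

### B.1 Proof of Theorem 4

Take $K\ge10K_0$ large. We may assume that a $K$-detectable set exists, so that $n\ge K$ as in (6). Step 2 of Algorithm 3 produces at most $n^3(2\log_2n+1)\le n^4$ sets, using $O(n^4\log^2n)$ cone programs. The running time is therefore polynomial.

**All detectable sets are in $\mathcal L$.** The entries of $A^{\rm tr}$ are independent, lie in $[0,1]$ and have means $P_{ij}/10$. A $K$-detectable set $C$ for $P$ is thus $K_0$-detectable for $P/10$. The interval $[c_0\rho(C)/10,\ 2c_0\rho(C)/10]$ contains a power of two, and by (6) it lies within $[1/n,n]$ when $K$ is large. By Theorem 3, the set $C$ is produced with probability at least $1-n^{-3}$.

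By Hoeffding's inequality, $C$ fails to be testable with probability at most $ne^{-|C|/800}\le n^{-3}$. There are fewer than $n$ weakly assortative sets. Hence all $K$-detectable sets belong to $\mathcal L$, except with probability $2n^{-2}$.

**The test statistics concentrate.** Condition on the choice of training pairs, on $A^{\rm tr}$ and on the internal randomness of the algorithm. Then $\mathcal L$ is fixed, and the test entries are independent with means $P_{ij}$.

Each $T(D,E)$ is a sum of test entries with coefficients in $[0,1]$. Let $\mu=\mu(D,E)$ be its conditional mean. By the Chernoff and Bernstein inequalities, with probability at least $1-2e^{-x}$,
$$\mu-\sqrt{2\mu x}\ \le\ T(D,E)\ \le\ \mu+\sqrt{2\mu x}+x.$$
This implies $|\sqrt{T(D,E)}-\sqrt\mu|\le\sqrt{2x}$. Take $x=10\log n$ and a union bound over at most $n^8$ ordered pairs. Except with probability $2n^{-2}$,
$$\big|\sqrt{T(D,E)}-\sqrt{\mu(D,E)}\big|\le4.5\sqrt{\log n}\qquad\text{for all crossing }D,E\in\mathcal L.\tag{12}$$

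**Detectable sets survive.** Let $C\in\mathcal L$ be $K$-detectable, with parameters $s,\gamma,\rho$. Let $E\in\mathcal L$ cross $C$. Put
$$x=|C\cap E|,\qquad y=|C\setminus E|,\qquad z=|E\setminus C|,\qquad q=\frac{|Q(C,E)|}{\max\{y,z\}}.$$
Every $(i,j,k)\in Q(C,E)$ has $P_{ik}+\gamma\le P_{ij}\le\rho$. Therefore
$$\mu(E,C)+\gamma q\le\mu(C,E)\le\rho q.\tag{13}$$
By (12) and (13), $E$ does not beat $C$. So $C$ survives Step 3.

Suppose in addition that $|E|\ge s$. Applying (11) to both $C$ and $E$ gives $|Q(C,E)|\ge xyz/2$. Since $x,y,z\ge1$, we also have $xy\ge|C|/2$ and $xz\ge|E|/2$. Hence $q\ge s/4$, and (13) yields
$$\sqrt{\mu(C,E)}-\sqrt{\mu(E,C)}\ \ge\ \frac{\gamma q}{2\sqrt{\rho q}}\ \ge\ \frac14\sqrt{K\log n}.$$
For large $K$ this exceeds $18\sqrt{\log n}$. By (12), $C$ beats $E$, so $E$ is discarded.

Thus no set examined before $C$ in Step 4 crosses it, and $C$ is kept. The total failure probability is at most $4n^{-2}\le1/n$. ∎

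### B.2 Proof of Proposition 5

For $k=s,\dots,n$, let $C^{(k)}=[s-1]\cup\{k\}$. Let $\mathbb P_k$ be the law of the graph with edge probability $\rho$ inside $C^{(k)}$ and $\rho-\gamma$ elsewhere. Define $\mathbb P_0$ in the same way, with $[s-1]$ in place of $C^{(k)}$. Bounding the Kullback–Leibler divergence of each edge by its $\chi^2$ divergence gives
$$\mathrm{KL}(\mathbb P_k\,\|\,\mathbb P_0)\le\frac{(s-1)\gamma^2}{(\rho-\gamma)(1-\rho+\gamma)}\le\frac{4s\gamma^2}\rho.$$

The sets $C^{(k)}$ cross pairwise, so a hierarchy contains at most one of them. It therefore defines an estimator of $k$. There are at least $n/2$ values of $k$, and Fano's inequality gives the claim. ∎

### B.3 Proof of Theorem 6

Condition as in Appendix B.1, so that $\mathcal L$ is fixed. In a testable set $D$, every node belongs to at least $|D|-1-|D|/8\ge3|D|/8$ test pairs. Hence $f(D)$ is a sum of at most $|D|^2/2$ independent test entries, with coefficients at most $16/(3|D|)$. The squared coefficients sum to at most $15$.

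Let $\xi=7\sqrt{\log n}$. By Hoeffding's inequality and a union bound over $\mathcal L$, except with probability $2n^{4-98/15}\le1/n$,
$$|f(D)-\mathbb Ef(D)|\le\xi\qquad\text{for all }D\in\mathcal L.$$
We work on this event and on the event of Theorem 4. Then $\mathcal T$ contains every $C_k$. Since $\mathcal T$ is a hierarchy, each of its sets is either contained in one community or is a union of communities.

Let $k(i)$ denote the community of node $i$, and define the loss
$$g(D)=\sum_{i\in D}\alpha_{k(i)}-\mathbb Ef(D).$$
Weak assortativity gives $g\ge0$, and $g(C_k)=0$ for every $k$. Up to a term that does not depend on the partition, each set $D$ contributes $-g(D)-4\xi$ to (4), with an error of at most $\xi$.

*Overfitting.* Suppose a partition splits some $C_k$ into $h\ge2$ sets. Replacing them by $C_k$ increases (4) by at least
$$4(h-1)\xi-(h+1)\xi>0.$$

*Underfitting.* Suppose a partition contains a union $D$ of $h\ge2$ communities. By (11), there are at least $\frac34|C_k|(|D|-|C_k|)$ test pairs between $C_k\subset D$ and $D\setminus C_k$. Each of them contributes at least $\gamma(C_k)/|D|$ to $g(D)$ through its endpoint in $C_k$. Moreover, $|C_k|\le|D|/2$ for at least $h-1$ of these communities, and $\gamma(C_k)|C_k|\ge K\log n$ as in (6). Therefore
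$$g(D)\ \ge\ \sum_{C_k\subset D}\frac34\,\gamma(C_k)|C_k|\,\frac{|D|-|C_k|}{|D|}\ \ge\ \frac38(h-1)K\log n.$$
Replacing $D$ by its communities increases (4) by at least $g(D)-4(h-1)\xi-(h+1)\xi$, which is positive for large $K$.

Both replacements give partitions into sets of $\mathcal T$. Hence the only maximizer of (4) is $\{C_1,\dots,C_r\}$. ∎
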